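# One Neighborhood Size Suffices: A Sharp and Stable Equivalence between Triplet Similarity and Mutual Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triplet Similarity Index (TSI) and Mutual Nearest Neighbors (MNN) compare two representations through the order of their distances. Soares et al. (2026) proved that TSI equals 1 exactly when MNN equals 1 at all $N-2$ neighborhood sizes. We replace all sizes by one size, and perfect scores by arbitrary scores. Suppose that the first representation has a continuous positive density on a convex body in $\mathbb R^d$, $d\ge2$, and that the second is any random vector in $\mathbb R^d$ without ties. For each $k$ between 1 and a constant fraction of $N$, the expected scores on $N$ samples satisfy
$$c\,(k/N)^{1/d}\,(1-\mathrm{MNN}_k)\;\le\;1-\mathrm{TSI}\;\le\;C\,(N/k)^{1/d}\,(1-\mathrm{MNN}_k).$$
The constants depend only on the law of the first representation, and both inequalities are attained up to constants. The main step is a stability theorem, with linear error, for maps that preserve most neighborhood relations at one scale. For perfect expected scores, one size suffices without any geometric assumption.

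## 1. Introduction

Learned representations are often compared by the fraction of $k$ nearest neighbors they share, for one small $k$ (Huh et al., 2024). What this local score says about global geometry is under debate (Gröger et al., 2026; Koepke et al., 2026; Shi et al., 2026). Soares et al. (2026) linked it to TSI, the fraction of anchored distance comparisons on which two representations agree. For $N$ points without ties, they proved
$$\mathrm{TSI}=1\iff \mathrm{MNN}_k=1\ \text{ for all }k\in\{1,\dots,N-2\}.\tag{1}$$
They also bounded TSI from above by a weighted mean of all the scores $\mathrm{MNN}_k$.

These results leave three gaps. *(i)* **All Sizes Are Needed:** the score that is usually reported involves a single $k$. *(ii)* **Perfect Scores Are Needed:** they give no lower bound on TSI from an MNN score below 1. *(iii)* **No Rate Is Given:** they do not say how close to 1 a local score must be to force global agreement.

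We close these gaps for Euclidean representations of equal dimension. Our contributions are:

- **Sharp Equivalence (Section 4.1):** Each of the expected deficits $1-\mathrm{TSI}$ and $1-\mathrm{MNN}_k$ bounds the other up to a factor of order $(N/k)^{1/d}$, even for $k=1$ (Theorem 1).
- **Perfect Alignment at One Size (Section 4.2):** For expected scores and arbitrary distances, any one $k$ can replace the whole range in (1) (Corollary 1).
- **Stability at One Scale (Section 4.3):** The probability of a wrong neighborhood relation bounds the distance to a similarity transformation linearly (Theorem 2).
- **Guarantees for Observed Scores (Section 4.4):** The lower bound on TSI extends to a single sample and to fixed datasets (Corollaries 2 and 3).
- **Optimality (Section 5):** Both rates are attained, and the lower bound on TSI fails if the second representation has one more dimension.

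## 2. Related Work

**Neighborhood Scores and Rank Correlation.** Let $W=\binom{N-1}{2}^{-1}\sum_k k\,\mathrm{MNN}_k$. Soares et al. (2026) show that $\mathrm{TSI}\le W$. At each anchor, $1-W$ is a normalized Spearman footrule and $1-\mathrm{TSI}$ is a normalized Kendall distance. The inequality of Diaconis and Graham (1977) therefore gives $1-W\le1-\mathrm{TSI}\le2(1-W)$. This is a stable form of (1), but it still uses every size, with most of the weight on large $k$. Shi et al. (2026) describe $\mathrm{MNN}_k$ through crossings of a distance threshold, and we use their counting bound in Lemma 5.

**Ordinal Embedding and Rigidity.** Exact ordinal information determines a dense Euclidean sample up to similarity (Kleindessner and von Luxburg, 2014), with rates studied by Arias-Castro (2017) and Ellenberg and Jain (2019). Terada and von Luxburg (2014) consider exact embeddings of a nearest-neighbor graph with growing $k$. Arias-Castro (2017, Theorem 4) obtains uniform error $O(\varepsilon/r^2)$ for an $\varepsilon$-dense sample when all distance comparisons at scale $r$ are preserved. Jain et al. (2016) allow noisy triplets, with a known link function for recovering distances. We use only neighbor sets and impose no model on their errors. We know of no earlier bound of the form in Theorem 1.

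Our proof relies on the theorem of Beckman and Quarles (1953) and on estimates for spherical averages (Schlag, 1997; Schlag and Sogge, 1997; Lacey, 2019). Gluing local approximations by similarities follows the pattern of geometric rigidity estimates such as that of Friesecke et al. (2002).

## 3. Background & Notation

Let $(x_i,y_i)_{i=1}^N$ be paired representations with distances $d_X$ and $d_Y$. We assume *no ties*: from any point, the distances to the other points are distinct in each space. TSI is the fraction of triples of distinct indices $(i,j,l)$ for which $d_X(x_i,x_j)-d_X(x_i,x_l)$ and $d_Y(y_i,y_j)-d_Y(y_i,y_l)$ have the same sign. For $1\le k\le N-2$, $\mathrm{MNN}_k$ is the fraction of the $k$ nearest neighbors of $i$ that the two spaces share, averaged over $i$.

Unless stated otherwise, the pairs are independent copies of a pair $(x,y)$, and ties have probability zero. We write
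$$\mathrm{TSI}^*=\mathbb E\,\mathrm{TSI},\qquad M_{k,N}=\mathbb E\,\mathrm{MNN}_k,\qquad m=N-1,\qquad \alpha=k/m.$$
The value $\mathrm{TSI}^*$ does not depend on $N$, and $\mathrm{TSI}^*=M_{1,3}$. The value $M_{k,N}$ is what one estimates by averaging MNN over independent batches of size $N$.

**Euclidean setting.** Here $d\ge2$ and both distances are Euclidean. The law $\mu$ of $x$ has a density $\rho$ on a bounded open convex set $\Omega\subset\mathbb R^d$, and $\rho$ extends to a positive continuous function on $\overline\Omega$. The vector $y\in\mathbb R^d$ may be unbounded, and it need not be a function of $x$. We set
$$h=\alpha^{1/d},\qquad \Delta=\inf_S\ \mathbb E\min(1,|Sy-x|),$$
where $S$ ranges over the invertible similarities of $\mathbb R^d$. Thus $h$ is the order of the neighborhood radius, and $\Delta$ is a truncated Procrustes distance.

For $x\in\Omega$ and $0<t<1$, define $r_t(x)$ by $\mu(B(x,r_t(x)))=t$. Positive constants $c,C$ may change from line to line and depend only on $\mu$ unless stated otherwise. The constant $t_0\in(0,1)$ is sufficiently small in terms of $\mu$, and $\alpha_0=t_0/16$.

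## 4. Single-Scale Equivalence

### 4.1 Sharp Equivalence of the Two Scores

**Theorem 1 (One MNN score controls TSI, and conversely).** *In the Euclidean setting, for all $N$ and all $1\le k\le\alpha_0(N-1)$,*
$$c\,h\,(1-M_{k,N})\;\le\;1-\mathrm{TSI}^*\;\le\;\frac Ch\,(1-M_{k,N}).\tag{2}$$
*More precisely,*
$$c\,\Delta\le1-\mathrm{TSI}^*\le C\Delta\qquad\text{and}\qquad c\,h\,\Delta\le1-M_{k,N}\le C\Delta/h.\tag{3}$$

The proof is in Appendix B.5. There is no additive error, and $k$ need not grow with $N$. The constants are uniform in $y$, so the second representation may change with $N$. A deficit $1-M_{k,N}=o(h)$ then forces $\mathrm{TSI}^*\to1$. Section 5.1 shows that a deficit of order $h$ does not.

### 4.2 Perfect Alignment at One Size

One size can suffice because the $k$-th neighbor of a random sample lies at a random scale.

**Lemma 1 (Leave-one-out identity).** *Allow arbitrary measurable distances, and let $1\le k\le N-2$. Let $\hat r$ and $\hat s$ be the $k$-th smallest values of $d_X(x_1,x_j)$ and of $d_Y(y_1,y_j)$ over $3\le j\le N$. Then*
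$$1-M_{k,N}=\frac1{2\alpha}\,\mathbb P\big(\text{exactly one of }d_X(x_1,x_2)\le\hat r,\ \ d_Y(y_1,y_2)\le\hat s\text{ holds}\big).$$
*The $\mu$-mass $T$ of the ball of radius $\hat r$ around $x_1$ has law $\mathrm{Beta}(k,m-k)$ and is independent of the first two pairs.*

**Corollary 1 (Perfect TSI is equivalent to one perfect MNN score).** *For arbitrary measurable distances and any one pair $(k,N)$ with $1\le k\le N-2$,*
$$\mathrm{TSI}^*=1\iff M_{k,N}=1.$$

Both statements are proved in Appendix B.1.

### 4.3 Stability at One Scale

When $k$ is large, $T$ is concentrated near $\alpha$. A bound that is uniform in $k$ must therefore work at a single scale.

**Theorem 2 (Stability of neighborhood balls).** *Let $(x,y)$ be as in the Euclidean setting, with ties allowed. Let $s\ge0$ be any random variable defined jointly with $(x,y)$, and let $(x',y')$ be a copy of $(x,y)$ independent of $(x,y,s)$. For $0<t\le t_0$,*
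$$\Delta\le C\,t^{-1-1/d}\ \mathbb P\big(\text{exactly one of }|x-x'|\le r_t(x),\ \ |y-y'|\le s\text{ holds}\big).$$

The proof occupies Appendices B.2–B.4. We first approximate $y$ by a similarity on each ball of radius about $t^{1/d}$, with error linear in the local failure probability. We then compare these similarities along chains of about $t^{-1/d}$ balls.

### 4.4 Guarantees for Observed Scores

**Corollary 2 (One sample).** *Under the hypotheses of Theorem 1, for $0<\delta<1$, with probability at least $1-\delta$,*
$$1-\mathrm{TSI}\le\frac Ch\Big(1-\mathrm{MNN}_k+\sqrt{\log(2/\delta)/N}\Big).$$

The next result involves no sampling, like (1).

**Corollary 3 (Fixed datasets).** *Let $(x_i,y_i)_{i=1}^N$ be any pairs in $\mathbb R^d\times\mathbb R^d$ without ties. Suppose that $\Omega$ has a Borel partition into cells $\Omega_i\subset B(x_i,\vartheta)$ with $\mu(\Omega_i)=1/N$. For $1\le k\le\alpha_0(N-1)$,*
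$$1-\mathrm{TSI}\le\frac Ch\Big(1-\mathrm{MNN}_k+\frac\vartheta h\Big).$$

The proofs are in Appendix B.6. We do not claim that the additive terms are optimal.

## 5. Illustrative Examples

Three examples show the limits of Theorem 1. In each, $x\sim\mu$, the size $k\le\alpha_0(N-1)$ is arbitrary, and $\asymp$ means equality up to constant factors. Appendix C contains the computations.

### 5.1 A Distortion That MNN Underestimates

Translate $\Omega$ so that it contains the origin. For small $\delta>0$, let $p=e_1/\delta$ and $y=(x-p)/|x-p|^2$. This inversion is almost a similarity on each neighborhood, and
$$1-\mathrm{TSI}^*\asymp\delta,\qquad1-M_{k,N}\asymp\delta h.$$
So the right inequality in (2) is sharp.

### 5.2 Noise That MNN Overestimates

Let $y=x+\delta\xi e_1$, where $0<\delta\le h$ and $\xi$ is an independent fair bit. Then
$$1-\mathrm{TSI}^*\asymp\delta,\qquad1-M_{k,N}\asymp\delta/h.$$
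So the left inequality in (2) is sharp.

### 5.3 Bending into an Extra Dimension

For a small fixed $\kappa>0$, let $y=(\kappa^{-1}\cos\kappa x^1,\ \kappa^{-1}\sin\kappa x^1,\ x^2,\dots,x^d)\in\mathbb R^{d+1}$. Then $\mathrm{TSI}^*<1$, while $1-M_{k,N}\le Ch^2$. So the right inequality in (2) fails as $h\to0$.

## 6. Conclusion

For representations in the same Euclidean space, one of which is regularly distributed, a single expected MNN score determines the TSI deficit up to the optimal factor $(N/k)^{1/d}$ in either direction. The constants come from a compactness argument and are not explicit. We do not treat $d=1$, sizes $k$ close to $N$, or the correct rate when the second representation has higher dimension.

## References

- Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli* 23, 2017. arXiv:1501.02861.
- Beckman, F. S. and Quarles, D. A. On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.* 4, 1953.
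- Diaconis, P. and Graham, R. L. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B* 39, 1977.
- Ellenberg, J. S. and Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.
- Friesecke, G., James, R. D. and Müller, S. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.
- Gröger, F., Wen, S. and Brbić, M. Revisiting the Platonic Representation Hypothesis: an Aristotelian view. arXiv:2602.14486, 2026.
- Huh, M., Cheung, B., Wang, T. and Isola, P. The Platonic Representation Hypothesis. *ICML*, 2024.
- Jain, L., Jamieson, K. and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.
- Kleindessner, M. and von Luxburg, U. Uniqueness of ordinal embedding. *COLT*, 2014.
- Koepke, A. S., Zverev, D., Ginosar, S. and Efros, A. A. Back into Plato's cave: examining cross-modal representational convergence at scale. arXiv:2604.18572, 2026.
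- Lacey, M. T. Sparse bounds for spherical maximal functions. *J. Anal. Math.* 139, 2019. arXiv:1702.08594.
- Schlag, W. A generalization of Bourgain's circular maximal theorem. *J. Amer. Math. Soc.* 10, 1997.
- Schlag, W. and Sogge, C. D. Local smoothing estimates related to the circular maximal theorem. *Math. Res. Lett.* 4, 1997.
- Shi, D., Han, A., Li, X., Thompson, L. and Hernández-Lobato, J. M. From Plato to Aristotle: toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.
- Soares, D., Gawade, P., Dittadi, A. and Szczurek, E. Scalable and interpretable representation alignment with ordinal similarity. *ICML*, 2026. arXiv:2606.16379.
- Stone, C. J. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.
- Terada, Y. and von Luxburg, U. Local ordinal embedding. *ICML*, 2014.

# Appendix

The appendix has three parts:

- Appendix A collects auxiliary estimates.
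- Appendix B proves the results of Section 4.
- Appendix C verifies the examples of Section 5.

We write $B_R$ for the open ball of radius $R$ around the origin, and $\sigma$ for the uniform probability measure on the unit sphere.

## A. Auxiliary Estimates

### A.1 Neighborhood Radii

By convexity, $|\Omega\cap B(x,r)|\ge(r/\operatorname{diam}\Omega)^d|\Omega|$ for $x\in\Omega$ and $r\le\operatorname{diam}\Omega$. Hence there is $b\ge2$ such that
$$r_t(x)/t^{1/d}\in[1/b,b],\qquad r_t(x)/r_t(x')\in[1/b,b]\qquad(x,x'\in\Omega,\ 0<t<1).\tag{4}$$
Since $\rho$ and $\Omega$ are bounded, every shell satisfies
$$\mu\{x:\big||x-a|-r\big|\le\lambda\}\le C\lambda\min\big(1,(r+\lambda)^{d-1}\big).\tag{5}$$
We need a similar bound when the radius depends on $x$.

**Lemma 2 (Shells with varying radius).** *For $t\le t_0$, $x'\in\Omega$ and $\lambda>0$,*
$$\mu\{x:\big||x-x'|-r_t(x)\big|\le\lambda\}\le C\lambda(t^{1/d}+\lambda)^{d-1}.$$

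*Proof.* We first show that $r_t$ is $(1-c)$-Lipschitz. Every $x\in\Omega$ is the apex of a cone in $\Omega$ of fixed aperture and length. For small $t_0$, this length exceeds $2r$, where $r=r_t(x)$.

Let $x+\ell w\in\Omega$ with $|w|=1$ and $\ell>0$. The ball $B(x+\ell w,r+\ell)$ contains $B(x,r)$. In direction $e$ from $x$, it reaches distance at least $r+\ell(1+e\cdot w)-\ell^2/r$. On half of the directions of the cone, $1+e\cdot w\ge c_1$ for a constant $c_1\in(0,1)$. For $\ell\le c_1r/2$, the ball therefore has mass at least $t+c_2\ell r^{d-1}$.

Reducing its radius by $c_3\ell$ removes mass at most $Cc_3\ell r^{d-1}$. For small $c_3$, this gives $r_t(x+\ell w)\le r+(1-c_3)\ell$. Subdividing segments proves the Lipschitz bound on all of $\Omega$.

Along each ray from $x'$, the function $|x-x'|-r_t(x)$ thus increases at rate at least $c_3$ inside $\Omega$. The set in question meets the ray in an interval of length at most $2\lambda/c_3$, within distance $bt^{1/d}+\lambda$ of $x'$. Integrate in polar coordinates. ∎

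### A.2 Spherical Averages

Let $A_tg(x)=\int g(x+te)\,d\sigma(e)$ and $\mathcal Mg=\sup_{1/(2b)\le t\le2b}|A_tg|$. We use two published estimates. For $d\ge2$, there are exponents $1<p<q<\infty$ and $\eta>0$ such that
$$\|\mathcal Mg\|_q\le C\|g\|_p,\qquad\|\mathcal M(g-g(\cdot-u))\|_q\le C|u|^\eta\|g\|_p\quad(|u|<1).\tag{6}$$
The first is due to Schlag (1997) and Schlag and Sogge (1997). The second is Theorem 3.2 in the arXiv version of Lacey (2019), where the first appears as Theorem D. They are stated there for radii in $[1,2]$, and finitely many dilations cover our range. Put $\gamma=q/p-1>0$.

**Lemma 3 (Smoothing).** *Let $g$ and $g_n$ be Borel functions with values in $[0,1]$, supported in a fixed ball.*

*(a) For $a>0$, we have $|\{\mathcal Mg\ge a\}|\le Ca^{-q}\|g\|_1^{1+\gamma}$, where $C$ depends only on $d$ and $b$.*

*(b) If $g_n\to g$ weak-\* in $L^\infty$ and $\kappa_n\to0$, then $\sup_{|t-1|\le\kappa_n}|A_tg_n-A_1g|\to0$ in $L^1_{\rm loc}$.*

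*Proof.* Part (a) follows from Chebyshev's inequality, (6), and $\|g\|_p^p\le\|g\|_1$.

For (b), let $\psi$ be a mollifier supported in $B_\tau$. By (6) and Minkowski's inequality, replacing $g_n$ and $g$ by $g_n*\psi$ and $g*\psi$ changes the supremum by $O(\tau^\eta)$ in $L^q$, uniformly in $n$. For fixed $\tau$, the functions $g_n*\psi$ converge uniformly to the uniformly continuous function $g*\psi$. Let $n\to\infty$ and then $\tau\to0$. ∎

### A.3 Separating Two Spheres

**Lemma 4 (Different spheres separate on every cap).** *Let $r\in[1/b,b]$, $s\ge0$, $0<\lambda\le1$ and $|y-x|+|s-r|>\lambda$. In every spherical cap $K$, a set of directions $e$ of $\sigma$-measure at least $c$ satisfies*
$$\big||x+re-y|-s\big|\ge c\lambda.$$
*The constant depends only on $d$, $b$ and $\sigma(K)$.*

*Proof.* Put $u=y-x$. If $|s-r|\ge2|u|$, the left side is at least $|s-r|-|u|\ge\lambda/3$ for every $e$.

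Otherwise $|u|>\lambda/3$ and $|re-u|+s\le2r+3|u|$. Also $|re-u|^2-s^2=a-2r\,u\cdot e$ for a constant $a$. Since $d\ge2$, a coordinate of $e$ has no atoms under $\sigma$. Hence there is $\tau>0$, depending only on $d$ and $\sigma(K)$, such that $|a-2r\,u\cdot e|\ge2r|u|\tau$ on half of $K$. There the left side is at least $2r|u|\tau/(2r+3|u|)\ge c\lambda$. ∎

### A.4 Counting Replaced Neighbors

**Lemma 5 (Replaced neighbors cross a threshold).** *Let $(D_j)$ and $(\tilde D_j)$ be two lists, each of $m\ge k+2$ distinct numbers. Let $A$ and $\tilde A$ index their $k$ smallest entries. Let $\hat r_j$ and $\hat r_j^+$ be the $k$-th and $(k+1)$-th smallest of $(D_l)_{l\ne j}$. Then $|A\setminus\tilde A|$ is at most the number of indices $j$ with*
$$|D_j-\hat r_j|\le2|\tilde D_j-D_j|\qquad\text{and}\qquad\min(D_j,\tilde D_j)\le\hat r_j^+.\tag{7}$$

*Proof.* Let $\tau$ be the midpoint of the order statistics $D_{(k)}$ and $D_{(k+1)}$, and let $A'=\{j:\tilde D_j\le\tau\}$. The sets $A'$ and $\tilde A$ are nested, and $|A|=|\tilde A|$. Hence $|A\setminus\tilde A|\le|A\triangle A'|$, as in Shi et al. (2026, Theorem 1).

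For $j\in A\triangle A'$, the threshold $\tau$ lies between $D_j$ and $\tilde D_j$. We have $\hat r_j=D_{(k+1)}$ if $j\in A$, and $\hat r_j=D_{(k)}$ otherwise. In both cases $|D_j-\hat r_j|\le2|D_j-\tau|$ and $\tau\le\hat r_j^+$. This gives (7). ∎

## B. Proofs

### B.1 The Leave-One-Out Identity and Perfect Alignment

*Proof of Lemma 1.* Almost surely, point 2 is one of the $k$ nearest neighbors of point 1 in the first space exactly when $d_X(x_1,x_2)\le\hat r$. The same holds in the second space with $\hat s$. The symmetric difference of the two neighbor sets has twice as many elements as the number of replaced neighbors. Its expected size is therefore $2k(1-M_{k,N})$. By exchangeability, this size also equals $m$ times the stated probability.

Given $(x_1,y_1)$, apply to each $d_X(x_1,x_j)$ its conditional distribution function. This function is continuous because there are no ties, so we obtain independent uniform variables $U_j$. The variable $T$ is the $k$-th smallest of $U_3,\dots,U_N$, which proves the last assertion. ∎

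*Proof of Corollary 1.* If $\mathrm{TSI}^*=1$, then almost surely all triplets agree, and hence so do all neighbor sets.

Conversely, suppose that $M_{k,N}=1$. Define uniform variables $V_j$ from $d_Y$ in the same way, and let $T'$ be the $k$-th smallest of $V_3,\dots,V_N$. By Lemma 1, the events $\{U_2\le T\}$ and $\{V_2\le T'\}$ agree almost surely. Given all pairs except the second, their probabilities are $T$ and $T'$. Thus $T=T'$ almost surely.

Now $T$ is independent of $(U_2,V_2)$ and has a positive density on $(0,1)$, yet it almost never separates $U_2$ from $V_2$. Hence $U_2=V_2$ almost surely. Likewise $U_3=V_3$, so the triplet $(1,2,3)$ agrees almost surely. ∎

### B.2 Propagation of Errors

We now work at unit scale. This subsection shows that the position error of an anchor is controlled by its wrong relations and the errors of its neighbors.

A *ball system* consists of:

- a bounded open convex set $D\supset B_{2b}$;
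- a Borel function $r:D\to[1/b,b]$;
- a Borel measure $\pi$ on triples $\omega=(x,y,s)\in D\times\mathbb R^d\times[0,\infty)$ whose $x$-marginal is Lebesgue measure on $D$.

An ordered pair $(\omega,\omega')$ is *mismatched* if exactly one of $|x-x'|\le r(x)$ and $|y-y'|\le s$ holds. Define $z(\omega)=|y-x|+|s-r(x)|$ and
$$E(R)=\int_{x\in B_R}\min(1,z)\,d\pi,\qquad\varepsilon(R)=(\pi\otimes\pi)\{\text{mismatched pairs with }x,x'\in B_R\}.$$
A similarity $S$ of ratio $a$ acts by $(x,y,s)\mapsto(x,Sy,as)$. This leaves $\varepsilon$ unchanged, and we write $E_S$ for the resulting value of $E$.

**Lemma 6 (Propagation).** *Let $R\ge2b$, $R'=R+1/(2b)$ and $0<\tau<1$. With $C$ depending only on $d,b,R$,*
$$E(R')\le C\big(\varepsilon(R')+E(R)\big),\tag{8}$$
$$\int_{x\in B_{R'}}(\min(1,z)-\tau)_+\,d\pi\le C\varepsilon(R')+C\big(E(R)/\tau\big)^\gamma E(R).\tag{9}$$

*Proof.* Fix $x\in D\cap B_{R'}$ with $x\ne0$. Write $r=r(x)$ and $x^*=x-rx/|x|$. If $|x|\ge r$, then $|x^*|\le R-1/(2b)$, and $D$ contains the open ball of radius $2/R'$ around $x^*$ by convexity. If $|x|<r$, then $|x^*|\le b$. In either case there are $\beta=\beta(b,R)>0$ and a cap $K$ of fixed size around $-x/|x|$ such that
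$$x+te\in D\cap B_R\qquad\text{for }e\in K,\ |t-r|\le\beta.$$

Suppose that $z(\omega)>\lambda$, where $0<\lambda\le1$. Put $H(e)=|x+re-y|-s$. By Lemma 4, there is a constant $c_1\le\min(\beta,1/(2b))$ and a set $K'\subset K$ with $\sigma(K')\ge c_1/2$ on which either $H\ge c_1\lambda$ throughout or $H\le-c_1\lambda$ throughout. Let $I=(r-c_1\lambda/3,r)$ in the first case and $I=(r,r+c_1\lambda/3)$ in the second.

If $x'=x+te$ with $e\in K'$ and $t\in I$, and if $z(\omega')\le c_1\lambda/3$, then $|y'-y|-s$ has the sign of $H(e)$. This sign is opposite to that of $t-r$, so $(\omega,\omega')$ is mismatched.

For $x'\in D\cap B_R$, let $g(x')$ be the conditional probability of $z(\omega')>c_1\lambda/3$ given $x'$. Set $g=0$ elsewhere. Let $\phi(\omega)$ be the measure of those $\omega'$ with $x'\in B_R$ for which $(\omega,\omega')$ is mismatched. If $\mathcal Mg(x)<c_1/4$, then integration over $e\in K'$ and $t\in I$ gives $\phi(\omega)\ge c\lambda$.

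Write $\Lambda_R(\lambda)=\pi\{x\in B_R,\ z>\lambda\}$, so that $\|g\|_1=\Lambda_R(c_1\lambda/3)$. Lemma 3(a) yields
$$\Lambda_{R'}(\lambda)\le\pi\{x\in B_{R'},\ \phi\ge c\lambda\}+C\Lambda_R(c_1\lambda/3)^{1+\gamma}.$$
Integrating over $\lambda\in(0,1)$ and using $\Lambda_R\le|B_R|$ gives (8). Integrating over $\lambda\in(\tau,1)$ and using $\Lambda_R(c_1\lambda/3)\le CE(R)/\tau$ gives (9). ∎

### B.3 Local Rigidity

The proof of the next lemma is by contradiction. A first limit shows that a counterexample is close to a similarity. A second limit shows that its normalized error is an infinitesimal similarity, which can be removed.

**Lemma 7 (Linear local rigidity).** *For each $R_0\ge4$ there is $L\ge R_0$, depending only on $d$ and $R_0$, such that every ball system on $B_L$ with $b=2$ and $|r-1|\le1/L$ satisfies*
$$\inf_SE_S(R_0)\le L\,\varepsilon(L).$$

*Proof.* Otherwise, for each large integer $n$ there is a system $\pi_n$ on $B_n$ with $|r_n-1|\le1/n$ and
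$$\delta_n:=\inf_SE_S(R_0)>n\varepsilon_n,\qquad\text{where }\varepsilon_n=\varepsilon(n).$$
Since $\delta_n\le|B_{R_0}|$, we have $\varepsilon_n\to0$. We pass to subsequences without further mention.

**Step 1: Normalization.** Call two triples *compatible* if they are mismatched in neither order. Call $\omega$ *good* if the triples incompatible with it have measure at most $\sqrt{\varepsilon_n}+1/n$. The triples that are not good have measure at most $2\sqrt{\varepsilon_n}$. For large $n$, every ball of fixed radius in $B_n$ therefore contains the $x$-coordinate of a good triple compatible with any two given good triples.

Let $\omega,\omega'$ be good, with $|x-x'|\le0.1$ and $|x|\le n-2$. Fix a unit vector $e$. Choose good triples $\omega_1,\omega_2,\omega_3$ whose $x$-coordinates lie strictly within $0.05$ of $x+0.6e$, $x+1.2e$ and $x-0.6e$, respectively. Choose $\omega_1$ compatible with $\omega,\omega'$, then $\omega_2$ compatible with $\omega,\omega_1$, and $\omega_3$ compatible with $\omega',\omega_1$. Compatibility gives
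$$s<|y-y_2|\le|y-y_1|+|y_1-y_2|\le2s_1,$$
$$s_1<|y_1-y_3|\le|y_1-y'|+|y'-y_3|\le2s',$$
and also $|y-y'|\le2s_1$. Hence $s<4s'$ and $|y-y'|\le4s'$. Taking $\omega=\omega'$ shows that $s>0$.

Apply a similarity so that one good triple with $|x|\le1$ has $y=0$ and $s=1$. Chaining the last inequalities shows that, for each $R$ and all large $n$, the good triples with $|x|\le R$ lie in a fixed compact subset of $\mathbb R^d\times\mathbb R^d\times(0,\infty)$.

**Step 2: $\delta_n\to0$.** The restrictions of $\pi_n$ to good triples converge vaguely to a measure whose $x$-marginal is Lebesgue measure on $\mathbb R^d$. Its support $\Gamma$ is compact over compact sets of $x$, and it projects onto $\mathbb R^d$. For $\omega,\omega'\in\Gamma$,
$$|x-x'|<1\Rightarrow|y-y'|\le s,\qquad|x-x'|>1\Rightarrow|y-y'|\ge s.\tag{10}$$
Indeed, a failure of (10) would give an open set of mismatched pairs whose measure stays bounded below, contradicting $\varepsilon_n\to0$.

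Let $(f(x),\varphi(x))$ be the lexicographically smallest point of the fiber of $\Gamma$ over $x$. This selection is Borel and locally bounded. For a unit vector $e$, (10) gives $|f(x+te)-f(x)|\le\varphi(x)$ for $0<t<1$, and the reverse inequality for $t>1$. Translations are continuous in $L^1_{\rm loc}$. Letting $t\to1$ from both sides gives
$$|f(x+e)-f(x)|=\varphi(x)\qquad\text{for almost every }x.$$

To remove the null sets, take an ultrafilter on $\mathbb R^d$ that contains all conull sets and all balls around $0$. Let $F(x)$ and $\Phi(x)$ be the limits of $f(x+u)$ and $\varphi(x+u)$ as $u$ runs along it. Then $(x,F(x),\Phi(x))\in\Gamma$, and $|F(x+e)-F(x)|=\Phi(x)$ for every $x$ and every unit vector $e$.

Exchanging the endpoints gives $\Phi(x+e)=\Phi(x)$. Since $d\ge2$, any two points are joined by a path of unit steps, so $\Phi$ is a positive constant. The Beckman–Quarles theorem states that every map $\mathbb R^d\to\mathbb R^d$, $d\ge2$, that preserves distance 1 is an isometry. Hence $F$ is a similarity of ratio $\Phi$.

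Apply $F^{-1}$ to all the systems. Then $\Gamma$ contains every triple $(x',x',1)$. By (10), any $(x,y,s)\in\Gamma$ must satisfy $B(y,s)=B(x,1)$. Thus $\Gamma=\{(x,x,1):x\in\mathbb R^d\}$. It follows that $E(R_0)\to0$, and so $\delta_n\to0$.

**Step 3: The linearized relation.** Now choose new similarities so that $E(R_0)\le2\delta_n$. Since $\varepsilon_n=o(\delta_n)$, iterating (8) gives $E(R)\le C_R\delta_n$ for each $R$ and all large $n$. Put
$$v=(y-x)/\delta_n,\qquad w=(s-r_n(x))/\delta_n.$$
By Markov's inequality, the distributions of $(x,v,w)$ are tight over compact sets of $x$. They converge vaguely to $dx\,d\nu_x(v,w)$, where each $\nu_x$ is a probability measure. By Fatou's lemma, $\int(|v|+|w|)\,d\nu_x$ is locally integrable.

We claim that for almost every $(x,e)$, independent samples $(v,w)\sim\nu_x$ and $(v',w')\sim\nu_{x+e}$ satisfy
$$(v'-v)\cdot e=w\qquad\text{almost surely}.\tag{11}$$
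Fix two points $(x_0,v_0,w_0)$ and $(x_0+e_0,v_0',w_0')$ with $|e_0|=1$ and $a:=(v_0'-v_0)\cdot e_0-w_0\ne0$. On small neighborhoods $U,U'$ of these points, Taylor expansion gives, for large $n$,
$$|y'-y|-s=|x'-x|-r_n(x)+\delta_na',\qquad\text{with }a'/a\in[1/2,2].$$
Such a pair is therefore mismatched whenever $|x'-x|$ lies strictly between $r_n(x)$ and $r_n(x)-a\delta_n/2$.

Take continuous functions $\chi,\chi'$ with values in $[0,1]$, compactly supported in $U,U'$ and positive at the two fixed points. Let $f_n(x)$ and $g_n(x)$ be their conditional means given $x$ under $\pi_n$. These converge weak-\* to $f_\infty(x)=\int\chi\,d\nu_x$ and $g_\infty(x)=\int\chi'\,d\nu_x$. With $\kappa_n=1/n+|a|\delta_n$, polar coordinates give
$$\varepsilon_n\ge c|a|\delta_n\int f_n(x)\inf_{|t-1|\le\kappa_n}A_tg_n(x)\,dx.$$
By Lemma 3(b), the integral tends to $\int f_\infty A_1g_\infty$. Since $\varepsilon_n=o(\delta_n)$, this limit is zero. So the measure $dx\,d\sigma(e)\,d\nu_x\,d\nu_{x+e}$ vanishes near every configuration that violates (11). A countable covering proves the claim.

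**Step 4: Solving the linearized relation.** In (11), the independent variables $v\cdot e+w$ and $v'\cdot e$ are equal, so both are constant. Using $d+1$ affinely independent directions $e$, we see that $\nu_x$ is a point mass for almost every $x$. Call it $(v(x),w(x))$. These functions are locally integrable and satisfy
$$(v(x+e)-v(x))\cdot e=w(x)\qquad\text{for almost every }(x,e).$$

First mollify them, so that they are smooth and the identity holds for all $(x,e)$. Exchanging endpoints gives $w(x+e)=w(x)$, so $w$ is a constant $w_0$. Then $u(x)=v(x)-w_0x$ satisfies $(u(x+e)-u(x))\cdot e=0$.

Let $e,e'$ be orthonormal. Replace $e$ by $e\cos\theta+e'\sin\theta$ and differentiate twice at $\theta=0$. At the point $x+e$, which is arbitrary, we obtain
$$e\cdot D^2u[e',e']+2\,e'\cdot Du\,e'-e\cdot Du\,e=0.$$
Replacing $e$ by $-e$ at the same point and adding gives $e\cdot Du\,e=2\,e'\cdot Du\,e'$. Exchanging $e$ and $e'$ shows that both sides vanish. Thus $Du$ is skew-symmetric everywhere, which forces $u$ to be affine.

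The resulting space of solutions has finite dimension, so it is closed in $L^1_{\rm loc}$. Removing the mollification, we conclude that almost everywhere
$$v(x)=(w_0I+Q)x+v_*,\qquad w(x)=w_0,$$
for a skew-symmetric matrix $Q$ and a vector $v_*$.

**Step 5: The contradiction.** Apply the similarity
$$S_ny=\exp\big(-\delta_n(w_0I+Q)\big)y-\delta_nv_*,$$
whose ratio is $e^{-\delta_nw_0}$. Let $\tilde z$ be the new value of $z$. Step 4 and $r_n\to1$ show that $\tilde z/\delta_n\to0$ in measure over $B_{R_0}$. There we also have $\tilde z\le C(z+\delta_n)$.

For any fixed $P\ge1$, inequality (9) with $\tau=P\delta_n$ gives
$$\int_{x\in B_{R_0}}(\min(1,z)-P\delta_n)_+\,d\pi_n\le o(\delta_n)+CP^{-\gamma}\delta_n.$$
Therefore
$$E_{S_n}(R_0)\le\int_{x\in B_{R_0}}\min\big(\tilde z,C(P+1)\delta_n\big)\,d\pi_n+o(\delta_n)+CP^{-\gamma}\delta_n.$$
The integral is $o(\delta_n)$ by bounded convergence. For large $P$ and then large $n$, the right side is less than $\delta_n$. This contradicts the definition of $\delta_n$. ∎

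### B.4 Stability of Neighborhood Balls

We apply Lemma 7 near every point of $\Omega$, use Lemma 6 to reach the boundary, and glue the resulting similarities along segments.

*Proof of Theorem 2.* In this proof, put $h=t^{1/d}$. Let $\mathcal B$ be the event in the theorem, and take $b$ from (4). Fix $\zeta>0$. For a constant $K$ chosen below, define
$$F(a)=\zeta+h^{-2d}\,\mathbb P(\mathcal B,\ |x-a|\le Kh).$$
Then
$$\int_\Omega F\le C\zeta+Ch^{-d}\,\mathbb P(\mathcal B).\tag{12}$$

**Local similarities.** We claim that each $a\in\Omega$ has a similarity $S_a$ with
$$h^{-d}\,\mathbb E\big[\min(1,|S_ay-x|/h);\ |x-a|\le2h\big]\le CF(a),\tag{13}$$
and that $a\mapsto S_a$ can be taken Borel.

Take $L$ from Lemma 7 with $R_0=2b$. Move $a$ toward the center of a fixed ball in $\Omega$. For small $t_0$, convexity gives a point $a^*$ with $|a^*-a|\le K_1h$ and $B(a^*,(L+b)bh)\subset\Omega$, where $K_1$ is a constant.

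Put $\ell=r_t(a^*)$. Replace $x$ by $(x-a^*)/\ell$, and reweight the law of $(x,y,s)$ by $\ell^{-d}/\rho(x)$. This gives a ball system on $(\Omega-a^*)/\ell$ with radius function $r=r_t/\ell$. The neighborhood balls of points of $B_L$ lie in $B_{L+b}$, which is inside the rescaled domain. Uniform continuity of $\rho$ therefore gives $|r-1|\le1/L$ on $B_L$, provided $t_0$ is small.

Apply Lemma 7 to the restriction to $B_L$. Then apply (8) a bounded number of times to the whole system. We obtain a similarity $S$ with $E_S(R)\le C(\varepsilon(R)+\zeta)$, for a constant $R\ge\max(L,(K_1+3)b)$. Moreover,
$$\varepsilon(R)\le Ch^{-2d}\,\mathbb P(\mathcal B,\ |x-a|\le(K_1+Rb)h).$$
Undoing the rescaling proves (13), even with radius $3h$. Do this only at the points of a finite $h$-net of $\Omega$, and give every other point the similarity of a nearest net point. The claim follows with $K=K_1+Rb+1$.

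**Adjacent similarities.** View affine maps as $(d+1)\times(d+1)$ matrices, and put $[G]=\min(1,\|G-I\|)$. We show that
$$[S_{a'}S_a^{-1}]\le C(F(a)+F(a'))\qquad\text{for }|a-a'|\le h.\tag{14}$$
Let $\theta=C_1(F(a)+F(a'))$ with $C_1$ large. We may assume that $\theta$ is smaller than a fixed constant, since otherwise (14) is trivial.

We have $\mu(B(a,h))\ge ch^d$. By (13) and Markov's inequality, both $|S_ay-x|$ and $|S_{a'}y-x|$ are at most $\theta h$ on at least half of the event $\{x\in B(a,h)\}$. Let $G=S_{a'}S_a^{-1}$ have linear part $G_0$. Then
$$|Gx-x|\le(1+\|G_0\|)\theta h$$
on a subset of $B(a,h)$ of volume at least $ch^d$.

An affine function bounded by $\lambda$ on such a set has gradient at most $C\lambda/h$, because the set lies in a slab. Thus $\|G_0-I\|\le C(1+\|G_0\|)\theta$. For small $\theta$, this gives $\|G_0-I\|\le C\theta$ and then $|Ga-a|\le C\theta h$. Since $\Omega$ is bounded, (14) follows.

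**Gluing.** The bound $\|G_1\cdots G_J-I\|\le\exp(\sum_j\|G_j-I\|)-1$ implies $[G_1\cdots G_J]\le2\sum_j[G_j]$.

Choose $a,a'$ independently and uniformly in $\Omega$. Put $J=\lceil\operatorname{diam}\Omega/h\rceil$ and $a_j=a+j(a'-a)/J$. Each $a_j$ lies in $\Omega$ and has density at most $2^d/|\Omega|$. By (14),
$$\mathbb E\,[S_{a'}S_a^{-1}]\le C\sum_{j=0}^J\mathbb EF(a_j)\le\frac Ch\int_\Omega F.$$
Hence some $S=S_{a'}$ satisfies $\int_\Omega[SS_a^{-1}]\,da\le Ch^{-1}\int_\Omega F$.

For $x\in\Omega$ we have
$$\min(1,|Sy-x|)\le C[SS_a^{-1}]+C\min(1,|S_ay-x|).$$
Average this over $a\in\Omega\cap B(x,h)$, a set of volume at least $ch^d$, and take expectations. By (13), we get $\Delta\le Ch^{-1}\int_\Omega F$. Insert (12) and let $\zeta\to0$. ∎

### B.5 Sharp Equivalence of the Two Scores

The lower bounds in (3) combine Theorem 2 with Lemma 1. The upper bounds count points in thin shells. Inequality (2) follows from (3).

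*Proof of Theorem 1.* The Beta law gives $\mathbb ET=\alpha$ and $\mathbb ET^2\le2\alpha^2$. By the Paley–Zygmund inequality, $\mathbb P(T\ge\alpha/2)\ge1/8$. By Markov's inequality, $\mathbb P(T>t_0)\le1/16$ when $\alpha\le\alpha_0$. Therefore
$$\mathbb P(\alpha/2\le T\le t_0)\ge1/16.\tag{15}$$

**Lower bounds.** In Lemma 1 we have $\hat r=r_T(x_1)$. Given $T=t$, the pair $(x_1,y_1)$ keeps its law, and $(x_2,y_2)$ is an independent copy. Theorem 2 with $s=\hat s$ gives, for all $1\le k\le N-2$,
$$1-M_{k,N}\ge\frac{c\Delta}{\alpha}\,\mathbb E\big[T^{1+1/d};\ T\le t_0\big].$$
For $\alpha\le\alpha_0$, (15) shows that the right side is at least $ch\Delta$. For $(k,N)=(1,3)$, the variable $T$ is uniform, and we obtain $1-\mathrm{TSI}^*\ge c\Delta$.

**Upper bound for TSI.** Fix a similarity $S$ and replace $y$ by $Sy$. Put $Z_i=|y_i-x_i|$ and $\Delta_S=\mathbb E\min(1,Z_1)$. If the triplet $(1,2,3)$ disagrees, then
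$$\big||x_1-x_2|-|x_1-x_3|\big|\le4Z_i\qquad\text{for some }i\in\{1,2,3\}.\tag{16}$$
For each $i$, integrate over one of $x_2,x_3$ whose index differs from $i$. By (5), the probability is at most $C\Delta_S$. Take the infimum over $S$.

**Upper bound for MNN.** Apply Lemma 5 with $D_j=|x_1-x_j|$ and $\tilde D_j=|y_1-y_j|$, and let $\mathcal E$ be the event (7) for $j=2$. Then
$$1-M_{k,N}\le\mathbb P(Z_1>h)+\alpha^{-1}\mathbb P(\mathcal E,\ Z_1\le h).$$
The first term is at most $\Delta_S/h$. It remains to show that $\mathbb P(\mathcal E,\ Z_1\le h)\le Ch^{d-1}\Delta_S$.

Suppose first that $Z_2>h$. We have $\hat r_2^+=r_{T^+}(x_1)$, where $T^+$ is independent of the first two pairs and has mean $(k+1)/m\le2\alpha$. By (4) and (7), the point $x_1$ lies within $b(T^+)^{1/d}+h$ of $x_2$ or of $y_2$. Given the second pair, this has probability at most $C\alpha$. This case contributes at most $C\alpha\,\mathbb P(Z_2>h)\le Ch^{d-1}\Delta_S$.

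Suppose next that $Z_2\le h$. Then (7) implies, for some $i\in\{1,2\}$,
$$\big||x_1-x_2|-r_T(x_1)\big|\le4Z_i\le4h.$$
For $i=1$, integrate over $x_2$ using (5). For $i=2$ and $T\le t_0$, integrate over $x_1$ using Lemma 2. Each contribution is at most $C\Delta_S\,\mathbb E(T^{1/d}+h)^{d-1}$, which is at most $Ch^{d-1}\Delta_S$ by Jensen's inequality.

The last case is $i=2$ and $T>t_0$. The density of $T$ at $t\ge t_0$ is
$$(m-1)\,\mathbb P\big(\mathrm{Bin}(m-2,t)=k-1\big)\le(m-1)e^{-t_0^2(m-2)/2}\le C/m.$$
Here we used Hoeffding's inequality and $k-1\le t_0(m-2)/2$. Given the first two pairs, the admissible values of $t$ form an interval whose length is the $\mu$-mass of a shell of half-width $4Z_2$. By (5), this case contributes at most $C\Delta_S/m\le Ch^{d-1}\Delta_S$. Taking the infimum over $S$ completes the proof. ∎

### B.6 Guarantees for Observed Scores

*Proof of Corollary 2.* By the cone argument of Stone (1977), in a subset of $\mathbb R^d$ without ties, each point is among the $k$ nearest neighbors of at most $C_dk$ others. Resampling one pair therefore affects its own anchor and at most $4C_dk$ other anchors. At each of the latter, the number of shared neighbors changes by at most 2. So $\mathrm{MNN}_k$ changes by at most $C/N$ almost surely. TSI changes by at most $3/N$.

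By Azuma's inequality, with probability at least $1-\delta$ both scores are within $C\sqrt{\log(2/\delta)/N}$ of their means. Apply (2). ∎

*Proof of Corollary 3.* We may assume that $\vartheta\le h$, since otherwise the bound is trivial. Let $x\sim\mu$. If $x\in\Omega_i$, set $y=y_i$, and let $r_i$ and $s_i$ be the distances from point $i$ to its $k$-th neighbor in the two datasets. Put $s=s_i$ and $t=(k+1)/N$, so that $\alpha\le t\le2\alpha$.

The closed ball of radius $r_i+2\vartheta$ around $x$ contains $k+1$ cells. The open ball of radius $r_i-2\vartheta$ meets at most $k$ cells. Thus $|r_t(x)-r_i|\le2\vartheta$.

Let $x'\in\Omega_j$ be an independent draw. The conditions $|x-x'|\le r_t(x)$ and $|x_i-x_j|\le r_i$ can differ only when $\big||x-x'|-r_t(x)\big|\le4\vartheta$. By (5), this has probability at most $C\vartheta h^{d-1}$. The conditions $|x_i-x_j|\le r_i$ and $|y_i-y_j|\le s_i$ differ with probability $2k(1-\mathrm{MNN}_k)/N$. Theorem 2 now gives
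$$\Delta\le Ch^{-1}\big(1-\mathrm{MNN}_k+\vartheta/h\big).$$

Three independent draws lie in distinct cells with probability at least $2/9$, and in that case they select a uniform triplet of indices. If this triplet disagrees, the draws satisfy (16) with $4Z_i+8\vartheta$ in place of $4Z_i$. Hence $1-\mathrm{TSI}\le C(\Delta+\vartheta)$, which proves the claim. ∎

## C. Illustrative Examples

In all three examples there are almost surely no ties. In the first two, $y$ has a density. In the third, the squared distance from a fixed point is a nonconstant analytic function of $x$.

**A bound for smooth distortions.** Let $\nu\in\{1,2\}$, and let $\delta$ be small. Suppose that the distances from each anchor in the second space can be rescaled so that $|\tilde D_j-D_j|\le C\delta D_j^{1+\nu}$. We claim that
$$1-M_{k,N}\le C\delta h^\nu.\tag{17}$$
Indeed, (7) forces $D_2\le2\hat r$ and then $|D_2-\hat r|\le C\delta\hat r^{1+\nu}$. By (4) and (5), this has probability at most $C\delta\,\mathbb ET^{1+\nu/d}$. Since $1+\nu/d\le2$ and $\mathbb ET^2\le2\alpha^2$, the probability is at most $C\delta\alpha h^\nu$. Lemma 5 gives (17).

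**A distortion that MNN underestimates.** Inversion satisfies $|y_1-y_j|=D_j/(|x_1-p|\,|x_j-p|)$. Rescaling by $|x_1-p|^2$ gives $\tilde D_j=D_j|x_1-p|/|x_j-p|$. For small $\delta$ we obtain $|\tilde D_j-D_j|\le2\delta D_j^2$. By (17), $1-M_{k,N}\le C\delta h$.

Fix $\ell>0$ with $B(0,10\ell)\subset\Omega$. Take $x_2\in B(-4\ell e_1,\ell)$ and $x_3\in B(4\ell e_1,\ell)$. Then $|x_2-p|/|x_3-p|\ge1+6\ell\delta$, so the triplet disagrees whenever $1<D_2/D_3<1+6\ell\delta$.

This holds if $x_1$ is within $\ell$ of the midpoint of $x_2$ and $x_3$, on the side of $x_3$, and within $\ell^2\delta$ of their bisector. These anchors have mass at least $c\delta$, so $1-\mathrm{TSI}^*\ge c\delta$. The remaining two bounds follow from (2).

**Noise that MNN overestimates.** Clearly $\Delta\le\delta$. In Lemma 1, condition on all pairs except the second and on the event $\xi_2\ne\xi_1$, which has probability $1/2$. The two relations then disagree exactly when
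$$x_2\in B(x_1,\hat r)\,\triangle\,B(y_1-\delta\xi_2e_1,\hat s).$$
The centers of these balls are at distance $\delta$. Lemma 4, rescaled by $\hat r$, shows that their symmetric difference has volume at least $c\hat r^{d-1}\min(\delta,\hat r)$ inside $B(x_1,2\hat r)$.

Restrict $x_1$ to a fixed ball well inside $\Omega$, and restrict $T$ to $[\alpha/2,t_0]$. By (15), this has probability at least $c$. On this event $\hat r\ge ch$, and $B(x_1,2\hat r)\subset\Omega$ for small $t_0$. Lemma 1 gives $1-M_{k,N}\ge c\delta/h$. The remaining three bounds follow from Theorem 1.

**Bending into an extra dimension.** The inequality $u^2-u^4/12\le2(1-\cos u)\le u^2$ gives $|\tilde D_j-D_j|\le\kappa^2D_j^3/12$. By (17), $1-M_{k,N}\le Ch^2$.

Now take $x_1\in\Omega$, $x_2=x_1+\ell e_1$ and $x_3=x_1+\ell'e_2$, where $\ell$ is small and $2\kappa^{-1}\sin(\kappa\ell/2)<\ell'<\ell$. This triplet disagrees, and so do all nearby triplets. Hence $1-\mathrm{TSI}^*$ is a positive constant that does not depend on $k$ or $N$.
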